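# Learning equilibrium frequencies in multiplayer games using the imprecise Dirichlet model: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fictitious play in finite games with $n\ge3$ players whose beliefs follow Walley's imprecise Dirichlet model. Each player observes all moves, knows only his own payoffs, and must always play a best reply to some element of his belief set. His prior weight after $t$ rounds is a payoff-dependent multiple of a nondecreasing, concave, sublinear function $r(t)$. We determine when the remaining freedom of choice can bring the frequencies of play to equilibrium, almost surely and in every game. They can be made to approach the set of Nash equilibria if and only if every iterate $r\circ\dots\circ r$ eventually dominates $\log t$. Thus every power $t^\alpha$ with $0<\alpha<1$ suffices, while constant and polylogarithmic weights fail. They can be made to converge to a single equilibrium if and only if, in addition, $n\le4$. The successful rule is deterministic and uses play for signalling. The impossibility results allow randomization and unlimited memory.

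*Key words:* learning, fictitious play, imprecise Dirichlet model, multiplayer games, uncoupled rules, Nash equilibrium

*MSC:* 91A26, 91A06, 91A35

## 1 Introduction

This paper is about the freedom that imprecise beliefs leave to the players of a repeated game, and whether it is enough for them to find an equilibrium.

In fictitious play [2], each player answers the observed frequencies of his opponents' strategies with a best reply. The frequencies may then cycle forever, as in the games of Shapley [21] and Jordan [13]. Quaeghebeur and de Cooman [20] replace the single belief by the set of beliefs given by Walley's imprecise Dirichlet model, or IDM [23]. Several strategies can now be optimal at once. For two players, they show that any limit of the frequencies is an equilibrium. They suggest that further criteria for choosing among the optimal strategies could steer play towards a goal, and they leave convergence with more players open.

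Can any such criterion make the frequencies converge in every game? We only require the criterion to be *uncoupled* in the sense of Hart and Mas-Colell [11]: it may use the player's own payoffs, but not those of the others.

Earlier results do not decide this. The impossibility theorems in [11,12] restrict the state space or the memory of the players. That of Milionis et al. [17] concerns dynamical systems on the space of mixed strategies. Without such restrictions, players can reveal their payoffs through their moves [3,10] or search at random [6,8,12]. But these procedures do not require good replies to the whole record of past play. Fudenberg and Kreps [7] and Leslie and Collins [16] do study rules tied to that record, but do not give an uncoupled one that converges in all games.

We answer the question for every $n\ge3$, and find two thresholds. The first concerns the amount of imprecision: the prior weight must grow, and we identify the exact growth condition. The second concerns the number of players: with enough imprecision, four players can always settle on one equilibrium, but five cannot.

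Where is everything to be found? Sec. 2 fixes the notation. Secs. 3 and 4 describe the players' beliefs and the rules they may follow. Sec. 5 states and explains the results, and Sec. 6 discusses their scope. The Appendix contains the proofs.

## 2 Basic concepts and notation

Player $i\in\{1,\dots,n\}$ has a finite set $S^i$ of *pure strategies* and a simplex $\Sigma^i=\Delta(S^i)$ of *mixed strategies*. We write $S=\prod_iS^i$, $\Sigma=\prod_i\Sigma^i$ and $S^{-i}=\prod_{j\ne i}S^j$. A profile $\sigma\in\Sigma$ is also viewed as a product distribution on $S$, with marginal $\sigma^{-i}$ on $S^{-i}$. The list $(S^1,\dots,S^n)$ is the *format* of the game.

The payoff $u^i\colon S\to\mathbb R$ is extended linearly, so that $u^i(a,\rho)$ is defined for $a\in S^i$ and any vector $\rho\in\mathbb R^{S^{-i}}$. The *loss* of $a$ against $\rho$ is
$$\lambda^i(a,\rho)=\max_{a'\in S^i}u^i(a',\rho)-u^i(a,\rho).$$
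A *best reply* to $\rho$ uses only pure strategies with loss zero. An *equilibrium* is a profile $\sigma$ in which each $\sigma^i$ is a best reply to $\sigma^{-i}$. A game is *polymatrix* if each $u^i$ is a sum of terms that involve $i$ and at most one opponent.

The *history* $h_t=(s_1,\dots,s_t)$ of pure profiles is public. Its count vector is $N_t\in\mathbb N^S$, with marginals $N^i_t$ and $N_t^{-i}$. The *frequencies* are $\nu_t=(N_t^i/t)_i\in\Sigma$. They *approach the equilibria* if their distance to the set of equilibria tends to zero. This is weaker than converging to one equilibrium. Moon [18] shows that the two notions differ for classical fictitious play even in zero-sum games.

## 3 Assessing the opponents' strategies

### 3.1 The imprecise Dirichlet model

Each player uses one IDM for the joint choice of his opponents, which is one of the two multiplayer versions proposed in [20, Sec. 6]. With prior weight $\omega>0$, the closed set of distributions he expects after $t$ rounds is
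$$\mu_t^{-i}(\omega)=\Big\{\frac{N_t^{-i}+\omega\rho}{t+\omega}:\rho\in\Delta(S^{-i})\Big\}.\tag{1}$$
His maximal strategies are the best replies to elements of this set [20, Sec. 4.3].

### 3.2 Weight schedules

In [20] the weight is constant. To measure how much imprecision is needed, we let it grow. A *schedule* is a continuous, nondecreasing, concave function $r\colon[0,\infty)\to[1,\infty)$ with $r(t)/t\to0$. With a weight proportional to $r(t)$, the set (1) still shrinks to the observed frequencies.

Write $r^k$ for the $k$-fold composition of $r$. We call $r$ *ample* if, for every $k$,
$$r^k(t)\ge\log t\quad\text{for all sufficiently large }t.\tag{2}$$
Schedules that grow like $t^\alpha$ with $0<\alpha<1$, or like $\exp\sqrt{\log t}$, are ample. Bounded schedules and powers of $\log t$ are not.

## 4 Choosing among optimal strategies

### 4.1 Uncoupled behavior rules

An *uncoupled rule* specifies, for each format and each player, the mixed strategy $\phi^i(u^i,h_t)$ used in round $t+1$. No continuity or computability is assumed. The players randomize independently. A history is *compatible* with the rule if each move in it has positive chance given the preceding rounds.

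The rule is *$r$-myopic* if for each $i$ and $u^i$ there is a constant $M>0$ such that, for every $h_t$, the strategy $\phi^i(u^i,h_t)$ is a best reply to some element of $\mu_t^{-i}(Mr(t))$.

### 4.2 Slack

Our negative results need less. A player has *slack* $b$ if, after every $h_t$, each pure strategy $a$ that he uses with positive chance satisfies
$$\lambda^i(a,N_t^{-i})\le b(t).\tag{3}$$
A rule has slack $O(r)$, or slack $o(t)$, if for every $i$ and $u^i$ this holds for some $b$ of that order.

By (1), an $r$-myopic rule has slack $O(r)$. In polymatrix games the same is true when a separate IDM is used for each opponent. Slack $o(t)$ covers the strongly asymptotically myopic rules with asymptotically empirical assessments of [7,20], provided that their errors vanish uniformly over histories.

## 5 Convergence results

### 5.1 When equilibria can be learned

**Theorem 1 (learning with an ample schedule).** *Let $r$ be ample. There is a deterministic, uncoupled, $r$-myopic rule with the following properties.*

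*(a) In every finite game, the frequencies approach one connected component of the set of equilibria.*

*(b) In every finite game with at most four players, they converge to an equilibrium.*

A player can signal only where he is nearly indifferent between two strategies. The rule keeps the frequencies near a connected set of approximate equilibria, and moves them within that set to places where the players can report further digits of their payoffs. As in the theory of strategic stability [14], the set is chosen so that it retains an equilibrium whatever those digits are.

### 5.2 Too little imprecision

**Theorem 2 (necessity of an ample schedule).** *Let $n\ge3$ and let $r$ be a schedule that is not ample. There is an $n$-player format with the following property. For every uncoupled rule with slack $O(r)$, there is a polymatrix game of this format in which, with positive chance, the frequencies do not approach the equilibria.*

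In particular, no uncoupled selection criterion makes the constant-weight model of [20] succeed in all three-player games.

Condition (2) expresses a race. In $t$ rounds the players can compare their payoffs up to an exponentially small error, and an error that small becomes binding only exponentially later. Before then, they may have to move to a distant equilibrium. On the way they may repeatedly have to wait until the prior weight exceeds the counts accumulated so far. Each wait takes them from time $t$ to about $r^{-1}(t)$, and the game determines how many waits there are.

### 5.3 Too many players

**Theorem 3 (five players cannot always settle).** *Let $n\ge5$. There is an $n$-player format with the following property. For every uncoupled rule with slack $o(t)$, there is a polymatrix game of this format in which, with positive chance, the frequencies do not converge to an equilibrium.*

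Why five? Settling on an equilibrium silences every player who has a strict best reply there. This is safe if at most two players are indifferent, because two players can verify with finitely many bits that an exact equilibrium is nearby. It is also safe if everyone who is indifferent somewhere in the component is indifferent at the chosen point. With at most four players, every component contains a point of one of these kinds. With five, three players can be indifferent throughout, while the other two are indifferent only at opposite ends.

Together, the theorems give a classification.

**Corollary 4 (the two thresholds).** *Let $n\ge3$ and let $r$ be a schedule. Some uncoupled $r$-myopic rule makes the frequencies approach the equilibria with chance 1 in every finite $n$-player game if and only if $r$ is ample. Some such rule makes them converge to an equilibrium with chance 1 in every finite $n$-player game if and only if $r$ is ample and $n\le4$.*

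## 6 Overview and conclusions

So what can be gained by choosing well among maximal strategies? With an ample schedule, the frequencies can be led to the equilibria of every finite game, although the beliefs become precise in the limit. With any other schedule this already fails for three players.

The results concern frequencies, not the mixed strategies of individual rounds. The rule of Theorem 1 is a shared protocol that establishes what is possible; we do not offer it as a model of behavior or as an efficient algorithm. The five-player obstruction depends on games with continua of equilibria, since Theorem 1(a) gives convergence whenever the equilibria are finite in number. We make no claim about the least weight needed for two players.

## A Appendix: proofs

### A.1 Tools for Theorem 1

Let $r$ be ample, and let $F(\tau)$ be the least integer $\tau'\ge2\tau$ with $r(\tau')\ge\tau$. The schedule is unbounded, so it has an inverse $g$, and $g(\tau)/\tau\to\infty$. For large arguments we have $F\le g^2$, and $g^j\le\exp$ by (2). Hence $F^k(\tau)\le g^{2k+1}(r(\tau))\le e^{r(\tau)}$ for large $\tau$, and
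$$\log F^k(\tau)=o(\tau)\quad\text{for every }k.\tag{A.1}$$

For a sequence of *targets* $p_1,p_2,\ldots\in\Delta(S)$, put
$$W_\tau(s)=\max_{\tau'\le\tau}\tau'p_{\tau'}(s)-\tau p_\tau(s).$$
A continuous arc $\pi\colon[0,1]\to\Delta(S)$ is *monotone* if, on $(0,1)$, each coordinate is either identically zero or positive, and each ratio of positive coordinates is monotone.

**Lemma 5 (following an arc).** *Let $\pi$ be monotone and $p_{\tau_0}=\pi(0)$. The targets can be continued along $\pi$ so that they reach $\pi(1)$ by time $F^{|S|}(\tau_0)$, with $W_\tau(s)\le\max\{W_{\tau_0}(s),r(\tau)\}$ throughout.*

**Proof.** Order the positive coordinates as $\pi_1,\dots,\pi_e$, so that $\pi_k/\pi_l$ is nonincreasing for $k<l$. Put $\tau_k=F(\tau_{k-1})$ and $p_\tau=\pi(\theta_\tau)$, starting from $\theta_{\tau_0}=0$. In phase $k$, that is, for $\tau_{k-1}<\tau\le\tau_k$, let $\theta_\tau$ be the largest $\theta\in[\theta_{\tau-1},1]$ with
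$$\tau\pi_k(\theta)\ge(\tau-1)\pi_k(\theta_{\tau-1}).$$
Equality holds if $\theta_\tau<1$. Since $1/\pi_e=\sum_l\pi_l/\pi_e$ is nonincreasing, $\pi_e$ is nondecreasing. So $\theta=1$ is reached in phase $e$ at the latest. After that the target is constant and $W$ cannot increase.

Consider a step of phase $k$ with $\theta_{\tau-1}<1$. For $l\ge k$, the ordering shows that $\tau\pi_l(\theta_\tau)$ does not decrease, so this coordinate of $W$ does not increase. This also holds if $\pi_k(\theta_{\tau-1})=0$: then $\theta_{\tau-1}=0$, and $\pi_l(0)=0$ because $\pi_l/\pi_k$ is bounded near $0$.

For $l<k$, as long as $\theta<1$, the quantity $\tau\pi_l(\theta_\tau)$ is constant in phase $l$ and nonincreasing in later phases. All its values before the present step are therefore at most $\tau_{l-1}$. This coordinate of $W$ is thus at most $\tau_{l-1}\le r(\tau_l)\le r(\tau)$. On the zero coordinates, $W$ is constant. $\square$

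We use the following standard facts about semialgebraic sets, that is, sets defined by finitely many polynomial equations and inequalities [1,5].

- They have finitely many connected components, each semialgebraic. Compact ones can be semialgebraically triangulated.
- (Hardt) The parameter space of a semialgebraic family has a finite semialgebraic partition such that, over each part, the family is a product up to a fiber-preserving semialgebraic homeomorphism.
- In a semialgebraic family of functions on $(0,1)$, each function is monotone and of constant sign between a uniformly bounded number of break points.
- (Łojasiewicz) If $f,f'\ge0$ are continuous and semialgebraic on a compact set, and $f'$ vanishes wherever $f$ does, then $f'\le cf^\beta$ for some $c,\beta>0$.

**Lemma 6 (few arcs suffice).** *For a semialgebraic family of compact subsets of $\Sigma$, there is a $K_0$ such that any two points of a component of any member are joined, within it, by at most $K_0$ monotone arcs.*

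**Proof.** Trivialize the family and triangulate one fiber over each part. Two points in a component of such a complex are joined by a bounded number of segments, each inside a simplex. The images of all such segments form finitely many semialgebraic families of arcs. Apply the third fact to their coordinates and to the ratios of these coordinates. $\square$

We also use Nash's map $\Sigma\to\Sigma$ [19]. It is jointly continuous in the game and the profile, and its fixed points are the equilibria. The fixed point index [9] is additive and homotopy invariant, equals 1 on all of $\Sigma$, and vanishes where there are no fixed points.

### A.2 Proof of Theorem 1

**Step 1: a reduction.** Each player rescales his payoffs into $[0,1)$. He selects a minimal set $\hat S^i\subseteq S^i$ that contains a best reply to every $\rho\in\Delta(S^{-i})$. By minimality, there is a $\kappa^i>0$ such that each $a\in\hat S^i$ beats the rest of $\hat S^i$ by at least $\kappa^i$ against some $\rho_a$. If $a\in\hat S^i$ and $\lambda^i(a,N_t^{-i})\le\kappa^i\omega$, then $a$ is a best reply to $N_t^{-i}+\omega\rho_a$.

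It therefore suffices to play within the sets $\hat S^i$ with losses at most $M_0r(t)$, where $M_0$ depends only on $r$ and the format. Player $i$ then takes $M=M_0/\kappa^i$. The constants in $O(\cdot)$ below are of this kind. At histories where the prescribed move is undefined or not myopic, which will not occur in play, he makes any myopic move.

During the first $\max_j|S^j|$ rounds, each player plays all elements of $\hat S^i$ and no others. These sets are then public, and from now on we write $S^i$ for $\hat S^i$. This restriction does not change losses, so equilibria of the restricted game are equilibria of the original one. All arbitrary choices below are fixed in advance as functions of public data.

**Step 2: public knowledge.** Suppose player $i$ has revealed $\ell$ binary digits of each payoff, giving the truncation $\underline u^i$. Then $u^i$ is known to lie in the cube
$$\mathcal B^i=\{v:\underline u^i\le v\le\underline u^i+2^{-\ell}\}.$$
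Let $\mathcal B=\prod_i\mathcal B^i$, where $\ell$ may differ between players.

Call $a\in S^i$ *plausible* at $\sigma$ if it is a best reply to $\sigma^{-i}$ for some payoff in $\mathcal B^i$. Equivalently,
$$\underline u^i(a,\sigma^{-i})+2^{-\ell}\ge\underline u^i(a',\sigma^{-i})\quad\text{for all }a'\in S^i.$$
True best replies are plausible, and plausible strategies have true loss at most $2\cdot2^{-\ell}$. A player is *vocal* at $\sigma$ if he has at least two plausible strategies there. Otherwise his one plausible strategy is his true best reply.

Let $E(\mathcal B)$ be the compact semialgebraic set of profiles $\sigma$ that use only strategies plausible at $\sigma$. It shrinks with $\mathcal B$ and contains the equilibria of all games in $\mathcal B$. As $\mathcal B$ is convex, each component has an index that is the same for all these games, and hence is public. By additivity, if $\mathcal B'\subseteq\mathcal B$, a component of $E(\mathcal B)$ with nonzero index contains a component of $E(\mathcal B')$ with nonzero index.

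**Step 3: certificates.** A *cell* consists of nonempty sets $I^i\subseteq S^i$, at most two of which have more than one element, and a nonempty product $U=\prod_iU^i$. Each $U^i$ is the intersection of $\Delta(I^i)$ with a closed box with rational corners. Fix a sequence $U_0,U_1,\dots$ in which every cell occurs infinitely often.

Let $D(U,\mathcal B)$ be the set of $\sigma\in U$ at which all strategies in all the $I^i$ are plausible. It is contained in $E(\mathcal B)$. Consider two conditions.

(i) If $|I^i|=1$, its element is player $i$'s only plausible strategy throughout $U$.

(ii) If $|I^i|>1$, there is a point of $U$ at which all of $I^i$ are true best replies for player $i$.

On $U$, the payoffs of a player with $|I^i|>1$ depend affinely on the strategy of at most one other player. So (i) and (ii) imply that $D(U,\mathcal B')$ is a nonempty product of polytopes for $\mathcal B'=\mathcal B$ and for every later box. At each of its points, exactly the players with $|I^i|>1$ are vocal.

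**Step 4: the rule.** The sets $E(\mathcal B)$ and $D(U,\mathcal B)$ form finitely many semialgebraic families. Take a common $K_0$ from Lemma 6, and put
$$K=(n+1)K_0|S|,\qquad T_0=1,\qquad T_{m+1}=F^K(T_m).$$
Let $\ell_0=\ell_1=0$, $\ell_m=T_{m-2}$ for $m\ge2$, and $\varepsilon_m=2^{-\ell_m}$. By (A.1),
$$\varepsilon_m^\beta\,T_{m+1}\to0\quad\text{for every }\beta>0.\tag{A.2}$$

There are two kinds of rounds. The $\tau$-th *ordinary round* has a public target $p_\tau\in\Sigma$. In it the players play a profile $s$ that has occurred fewer than $\tau p_\tau(s)$ times in earlier ordinary rounds. Such an $s$ exists and has $p_\tau(s)>0$. (This is a greedy apportionment, as in the chairman assignment problem [22].) In a *signalling round*, a player who is vocal at the current target sends a bit by playing his first or second plausible strategy. The others play their first plausible strategy.

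Stage $m\ge0$ contains the ordinary rounds $T_m<\tau\le T_{m+1}$. It starts with a box $\mathcal B_m$, a nonempty compact connected set $C_m\subseteq E(\mathcal B_m)$, and the target $\sigma_m\in C_m$. Within the stage, plausibility refers to $\mathcal B_m$. Let $V_m$ be the set of players who are vocal somewhere in $C_m$. Let $R_m$ be the compact set of points of $C_m$ at which all of them are vocal. Initially no digits are known, $C_0=\Sigma$, and $p_1=\sigma_0$ is arbitrary.

The stage has three parts.

1. Each $i\in V_m$ is treated in turn. If he is not vocal at the target, it is moved within $C_m$, using Lemmas 5 and 6, to a point where he is. He signals the first $\ell_{m+1}$ digits of each of his payoffs, and whether his part of (ii) holds for $U_m$. This defines $\mathcal B_{m+1}$.

2. If no cell has been certified yet, $U_m$ is *certified* when (i) holds, all players with $|I^i|>1$ have confirmed (ii), and $D(U_m,\mathcal B_m)\subseteq C_m$. If a cell $U$ has been certified, now or earlier, put $C_{m+1}=D(U,\mathcal B_{m+1})$. Otherwise let $C_{m+1}\subseteq C_m$ be a component of $E(\mathcal B_{m+1})$ with nonzero index.

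3. Let $\sigma_{m+1}$ be a point of $R_{m+1}$ nearest to $\sigma_m$, or any point of $C_{m+1}$ if $R_{m+1}$ is empty. Distances are taken in the maximum norm on $\mathbb R^S$. If $\sigma_{m+1}$ is within $1/T_{m+1}$ of the current target, the target jumps there. Otherwise it is moved there within $C_m$, using the lemmas. It then stays until the stage ends.

There are at most $n+1$ moves, so the choice of $K$ leaves enough time. The sets $C_m$ and $V_m$ decrease with $m$. Hence every $i\in V_m$ has a cube of side $\varepsilon_m$ at the start of stage $m$.

**Step 5: myopia and part (a).** A jump raises $W$ by at most 1, so $W_\tau\le r(\tau)+m+1$ in stage $m$. For $m\ge1$ we have $m\le T_{m-1}\le r(T_m)$. The count of $s$ in ordinary rounds exceeds $\tau p_\tau(s)$ by at most $W_\tau(s)+1$, and these differences sum to zero over $s$. The number of signalling rounds up to the end of stage $m$ is at most
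$$n\sum_{k\le m}(|S|\ell_{k+1}+1)=O(r(T_m)).$$
So when round $t+1$ has target $p_\tau$, we have $\tau\le t$ and
$$\|N_t-\tau p_\tau\|_1=O(r(\tau)).\tag{A.3}$$

Every strategy played in stage $m$ is plausible at the target, which lies in $C_m$. Its true loss there is at most $2\varepsilon_m$. Its loss against $N_t^{-i}$ is therefore at most $2\varepsilon_mT_{m+1}+O(r(\tau))$. By (A.2) this is $O(r(t))$, as Step 1 requires.

The set $C_\infty=\bigcap_mC_m$ is nonempty, compact and connected. It consists of equilibria, because $\varepsilon_m\to0$. The targets approach $C_\infty$, and (A.3) gives $N_t/t-p_\tau\to0$. This proves (a).

**Step 6: part (b).** Let $n\le4$, and let $V$ be the eventual value of $V_m$. We claim that for some $m_0$ there is a continuous semialgebraic function $f\ge0$ on $C_{m_0}$ such that, for all $m\ge m_0$,
$$\emptyset\ne f^{-1}(0)\subseteq R_m\qquad\text{and}\qquad f=O(\varepsilon_m)\text{ on }R_m.\tag{A.4}$$

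If a cell is certified, then $R_m=C_m$ from the next stage on. Take
$$f(\sigma)=\sum_i\sum_{a\in I^i}\lambda^i(a,\sigma^{-i}).$$
Its zero set is $C_\infty$, and (A.4) holds.

Now suppose that no cell is ever certified. Call a player *indifferent* at $\sigma$ if he has at least two true pure best replies there. By compactness, $V$ is exactly the set of players who are indifferent somewhere in $C_\infty$.

Assume that at most two players are indifferent at some $\sigma\in C_\infty$. Let the $I^i$ be the sets of true pure best replies at $\sigma$. A player with $|I^i|=1$ is eventually not vocal at $\sigma$, either because $i\notin V$ or because $\varepsilon_m\to0$. Implausibility is an open condition and persists as the box shrinks. So some small cell $U\ni\sigma$ satisfies (i) for all large $m$. Condition (ii) holds at $\sigma$, and the players concerned belong to $V$. Finally, $D(U,\mathcal B_m)$ is a connected subset of $E(\mathcal B_m)$ containing $\sigma$, so it lies in $C_m$. Thus $U$ would be certified, a contradiction.

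So at least three players are indifferent at every point of $C_\infty$. If four are indifferent at some point, all of $V$ is indifferent there. Otherwise $C_\infty$ is partitioned into closed sets according to the indifferent triple. By connectedness there is only one triple, and it equals $V$. In both cases, all of $V$ is indifferent at some point of $C_\infty$.

Each of the finitely many components of the equilibrium set lies in $C_m$ or is disjoint from it. We can therefore choose $m_0$ so that $V_{m_0}=V$ and all equilibria in $C_{m_0}$ lie in $C_\infty$. Let $f(\sigma)$ be the sum, over $i\in V$, of the expected loss of $\sigma^i$ and the second smallest loss among player $i$'s pure strategies, both against $\sigma^{-i}$. Players outside $V$ play best replies throughout $C_{m_0}$. So the zeros of $f$ are the points of $C_\infty$ at which all of $V$ is indifferent, and (A.4) holds again.

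By (A.4), eventually $\sigma_m\in R_m$, so the target does not move in the first part of a stage. By the Łojasiewicz inequality and (A.2), there are $c,\beta>0$ such that for all large $m$,
$$\|\sigma_{m+1}-\sigma_m\|\le\operatorname{dist}(\sigma_m,f^{-1}(0))\le c\,\varepsilon_m^\beta\le1/T_{m+1}.$$
From then on the target moves only by jumps, whose lengths are summable. The targets converge, and by (A.3) so do the frequencies. $\square$

### A.3 Tools for Theorems 2 and 3

We build games from binary choices shared out among a few players, as in the gadget reductions of [4]. Each *switch* $v\in\{0,1\}$ is owned by one player. It has an *incentive* $g_v$, an affine function of switches owned by other players. A pure strategy sets all of a player's switches, and his payoff is $\sum_vv\,g_v$ over those switches. The game is polymatrix. Any surplus players get a single strategy.

Let $X_v(t)$ count the rounds up to $t$ in which $v$ is on, and let $G_v(t)$ be the sum of $g_v$ over the first $t$ rounds. If its owner has slack $b$, then in round $t+1$
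$$v\text{ is on if }G_v(t)>b(t),\qquad v\text{ is off if }G_v(t)<-b(t).\tag{A.5}$$
In an equilibrium, a switch is surely on if its expected incentive is positive, and surely off if it is negative.

Call $b$ *flat* if $b\ge1$ and $0\le b(t+1)-b(t)\le10^{-4}$. For a flat $b$, a *ring* consists of three real sequences $y_1,y_2,y_3$, indexed modulo 3, with two properties:

- Each step of each sequence has absolute size in $[0.99,1]$.
- If $|y_{j-1}(t)|>b(t)$, the next step of $y_j$ has the sign opposite to that of $y_{j-1}(t)$.

This describes approximate fictitious play in Jordan's three-player matching pennies [13]. The definition is invariant under rotating the indices and under changing all signs. The ring is *wound with size $A$* at time $t$ if $\max_jy_j(t)\ge A$, $\min_jy_j(t)\le-A$ and $A\ge100b(t)$.

**Lemma 7 (rings).** *(a) If a ring is ever wound, then $\max_j|y_j(t)|/t$ does not tend to zero. (b) If $y(0)=0$ and the ring is never wound, then $|y_j(t)|\le1000b(t)$ for all $j$ and $t$.*

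**Proof.** (a) By symmetry, assume $y_1\ge A$ and $y_3\le-A$. While $y_2>b$, the sequence $y_1$ rises and $y_2,y_3$ fall. After some $k\ge0$ rounds we have $y_2\le b$. With $A'=A+0.99k$, we then have $y_1\ge A'$, $y_3\le-A'$ and $b\le0.01A'$.

Consider the next $\lceil1.5A'\rceil\le1.51A'$ rounds, during which $b\le0.02A'$. In the first $\lceil0.97A'\rceil$ of them $y_3<-b$, so $y_1$ gains at least $0.96A'$. In the rest it loses at most $0.54A'$. Thus $y_1\ge A'$ throughout, and $y_2$ falls throughout. At the end $y_1\ge1.42A'$ and $y_2\le-1.47A'$, so the ring is wound with size $1.4A'$.

The size has grown by $0.4A'+0.99k$, which is at least a quarter of the elapsed time. Repeating the argument proves (a).

(b) Let $t$ be the first time the bound fails, and put $B=b(t)$. By symmetry, assume $y_1(t)>1000B$. The last step of $y_1$ was upward, so $y_3(t-1)\le B$ and $y_3(t)\le2B$. During the next $\lceil700B\rceil$ rounds, $b\le1.1B$ and $y_1\ge299B$, so $y_2$ falls.

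If $y_2(t)\le400B$, it ends at or below $-293B$. Otherwise $y_2>b$ during the first $\lceil300B\rceil$ of these rounds, and $y_3$ falls to at most $-295B$. In both cases the ring becomes wound, a contradiction. $\square$

We need two gadgets. Each has three switches, owned by players 1, 2 and 3 in some order. Let $J=[0.5,0.502]$.

A *gauge* with parameter $c\in J$ has switches $a_1,a_2,a_3$ and incentives
$$g_{a_2}=1-a_1/c,\qquad g_{a_3}=1-2a_2,\qquad g_{a_1}=1-2a_3.$$
Its *output* is $a_1$. The parameter enters only the payoff of the owner of $a_2$.

Let $q$ be a switch or the negation of one, with count $Q(t)$. A *trap on $q$* has switches $e_1,e_2,e_3$, where $e_3$ has the same owner as $q$, and incentives
$$g_{e_2}=1-2e_1-40q,\qquad g_{e_3}=1-2e_2,\qquad g_{e_1}=1-2e_3+40q.$$

Call an infinite history *good* if it is compatible and its frequencies approach the equilibria.

**Lemma 8 (gauges and traps).** *Suppose all players have the flat slack $b$. The following hold on every good history.*

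*(a) The output $z$ of a gauge satisfies $|X_z(t)-ct|\le1000b(t)$ for all $t$.*

*(b) If $q$ carries a trap, there is no $L\ge100b(L)$ such that $Q(L)\ge L/20$ and $q$ is off after round $L$.*

**Proof.** (a) By (A.5), the sequences $y_j=-G_{a_{j+1}}$ form a ring. In an equilibrium, a nonzero expected incentive for one switch forces an expected incentive of the opposite sign for the next. This is impossible around a cycle of length three, so all three vanish. Hence $y_j(t)=o(t)$ on a good history. Apply both parts of Lemma 7, noting that $cy_1(t)=X_z(t)-ct$.

(b) Suppose such an $L$ exists. From time $L$ on, the sequences $y_j=-G_{e_{j+1}}$ form a ring. It is wound, since $y_1(L)\ge L$ and $y_3(L)\le-L$. But every limit point of the frequencies is an equilibrium with $q$ off. As in (a), this gives $y_j(t)=o(t)$, contradicting Lemma 7(a). $\square$

For both theorems, it suffices to exhibit a game and a compatible finite history that has no good continuation.

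### A.4 Proof of Theorem 2

If $r$ is bounded, replace it by $1+\log(1+t)$, which is not ample either. So assume that $r$ is unbounded. Fix $k_0$ such that $r^{k_0}(t)<\log t$ for arbitrarily large $t$, and put $K=k_0+1$.

**The games.** For $c,d\in J$, the game $\Gamma(c,d)$ has the following parts.

- There are two gauges with parameter $c$. Player 2 owns $a_2$ in both. Their outputs $z_1$ and $z_3$ belong to players 1 and 3.
- Player 1 owns a switch $w$ with incentive $z_3-d$. Put $q_0^+=1-w$ and $q_0^-=w$.
- For $1\le k\le K+1$ there are switches $q_k^\pm$ with incentives $q_{k-1}^\pm\mp(z-d)$. For odd $k$ they belong to player 3 and $z=z_1$. For even $k$ they belong to player 1 and $z=z_3$. Each of these switches carries a trap.

Player 2's payoff depends only on $c$, and the other payoffs depend only on $d$.

Fix a rule with slack $O(r)$. For some integer $M\ge1$, the set $J_M$ of those $c$ for which all players in $\Gamma(c,c)$ have slack $Mr$ has outer measure $\alpha>0$. Choose $t_*$ so that $b(t)=Mr(t+t_*)$ is flat. Put $B=1001b$, which is concave and $O(r)$. From here on, constants may depend on the rule.

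**The time scales.** There are arbitrarily large $\tau$ with
$$r(\tau)\le\tau^{1/10}\qquad\text{and}\qquad r^{k_0}(\tau)\le10^{k_0}\log\tau.$$
To see this, take a large $t$ with $r^{k_0}(t)<\log t$. Let $\tau$ be the first of $t,r(t),\dots,r^{k_0-1}(t)$ that satisfies the first inequality. It exists, since otherwise $r^{k_0}(t)>t^{10^{-k_0}}$. Then $t^{10^{-k_0}}\le\tau\le t$, which gives the second inequality.

For such a $\tau$, put
$$\beta=B(\tau)=O(\tau^{1/10}),\qquad t_K=\lceil\tau^{1/5}\rceil,\qquad t_k=\lceil5B(t_{k+1})\rceil\quad(0\le k<K).$$
All $t_k$ tend to infinity with $\tau$, so eventually $t_{k+1}\ge2t_k$. Concavity gives $r(ax)\le ar(x)$ for $a\ge1$. Hence $t_0=O(r^K(\tau))=o(\log\tau)$.

**Two games with a common history.** We use the fooling-set argument of communication complexity [15]. The set $J_M$ contains at least $\alpha\tau^{1/2}/2$ points at mutual distance at least $\tau^{-1/2}$. For each such $c$, choose a compatible history of length $t_0$ in $\Gamma(c,c)$. There are $|S|^{t_0}=\tau^{o(1)}$ histories of this length, and $J$ is covered by at most $\tau^{1/4}$ intervals of length $\tau^{-1/4}$.

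For large $\tau$, two of the points, $c$ and $d$, therefore share their history $h$ and satisfy
$$\tau^{-1/2}\le\delta:=|c-d|\le\tau^{-1/4}.$$
As the rule is uncoupled, $h$ is compatible in both $\Gamma(c,d)$ and $\Gamma(d,c)$, and all players have slack $b$ in both games.

One of $q_0^+,q_0^-$ is on in at least half the rounds of $h$. Name the two points so that $c-d$ has the corresponding sign, and drop that superscript. Suppose that $h$ has a good continuation in $\Gamma(c,d)$. Let $Q_k$ be the count of $q_k$, and put $Q_{-1}=0$. By (A.5) and Lemma 8(a), for $0\le k\le K+1$, in round $t+1$
$$q_k\text{ is on if }Q_{k-1}(t)>\delta t+B(t),\qquad q_k\text{ is off if }Q_{k-1}(t)<\delta t-B(t).\tag{A.6}$$
For large $\tau$ we also have $\delta t_K\le1$ and, by concavity, $B(t)\le\beta+\beta t/\tau\le\beta+\delta t/2$ for all $t$.

**The counts must become large.** Suppose $k<K$ and $Q_k(t_k)\ge t_k/2$, as is true for $k=0$. Then $Q_k(t_k)>1+B(t_{k+1})$. By (A.6), $q_{k+1}$ is on in all rounds of $(t_k,t_{k+1}]$, so $Q_{k+1}(t_{k+1})\ge t_{k+1}/2$. By induction,
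$$Q_K(t_K)\ge\tau^{1/5}/2.\tag{A.7}$$

**The counts must stay small.** Put $m_k=\max\{\sup_tQ_k(t),2\beta\}$, so that $m_{-1}=2\beta$. By (A.6) and induction, $q_k$ is off after round $L_k=\lceil4m_{k-1}/\delta\rceil$, and $m_k$ is finite. Note that $L_k\le5m_{k-1}/\delta$.

Suppose $m_k\ge100m_{k-1}$ for some $0\le k\le K$. Then $Q_k(L_k)=m_k$ and $L_k\le m_k/(20\delta)$. For $L_k\le t<m_k/(3\delta)$ we have $\delta t+B(t)<m_k$, so $q_{k+1}$ is on in round $t+1$. Consequently
$$Q_{k+1}(L_{k+1})\ge\frac{m_k}{4\delta}\ge\frac{L_{k+1}}{20}.$$
Also $L_{k+1}\ge8\beta$, which gives $100b(L_{k+1})\le B(L_{k+1})\le L_{k+1}$. This contradicts Lemma 8(b).

Hence $m_K<2\cdot100^{K+1}\beta=O(\tau^{1/10})$. For large $\tau$ this contradicts (A.7), so $h$ has no good continuation. $\square$

### A.5 Proof of Theorem 3

**The games.** The parameters are $c_3,d_3\in J$, $c_4,d_4\in(0.8,0.81)$ and $c_5,d_5\in(0.19,0.2)$.

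- There is a gauge with parameter $c_3$ and output $z$, in which player $j$ owns $a_j$.
- For $j=4,5$, player 1 owns a switch $p_j$ with incentive $w-c_j$. Player $j$ owns only a switch $q_j$, with incentive $w-d_j$.
- Player 3 owns the switch $w$, with incentive $(z-d_3)+(p_4-q_4)+(p_5-q_5)$.
- There are traps on $1-p_4$ and on $p_5$.

The payoffs of players 1 and 2 depend only on the $c_j$. For $j=3,4,5$, the payoff of player $j$ depends only on $d_j$. Write $x(t)=X_w(t)/t$.

**Choosing the parameters.** Suppose that some rule with slack $o(t)$ converges to an equilibrium with chance 1 in all these games.

For $j=3,4,5$, a finite history $h$ and positive rationals $\varepsilon,B$, let $P_j(h,\varepsilon,B)$ be the set of values $d_j$ for which player $j$ has slack $\varepsilon t+B$ and his moves in $h$ have positive chance. There are countably many such sets. In any set of reals, all but countably many points are limits of that set from both sides. So we can fix each $c_j$ to be a two-sided limit of every set $P_j(h,\varepsilon,B)$ that contains it.

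In the game with $d_j=c_j$ for all $j$, take a compatible history $h_\infty$ whose frequencies converge. We treat the case $\lim x(t)\le1/2$. The other case is its mirror image: negate $w$, $p_j$ and $q_j$, exchange the indices 4 and 5, reverse the sign of $c_3-d_3$ below, and use the trap on $p_5$.

Choose a rational $B>0$ such that player 4 has slack $0.1t+B$. Choose $T_0\ge10B$ such that $x(t)\le0.55$ on $h_\infty$ for $t\ge T_0$. Take $d_4>c_4$ in $P_4(h_{T_0},0.1,B)$. After $T_0$, (A.5) forces $q_4$ to be off along $h_\infty$ for both parameter values. So all of $h_\infty$ remains compatible when player 4 has parameter $d_4$.

Put $\gamma=d_4-c_4$ and $\eta=\gamma/1000$. Take a positive rational $\varepsilon\le\eta/2002$, and a rational $B'\ge1$ such that all players in this modified game have the flat slack $b(t)=\varepsilon t+B'$. Take an integer $T\ge\max\{T_0,B'/\varepsilon\}$, so that
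$$1001b(t)\le\eta t\quad\text{for }t\ge T.$$
Finally, take $d_3<c_3$ in $P_3(h_T,\varepsilon,B')$ and $d_5>c_5$ in $P_5(h_T,\varepsilon,B')$. In the resulting game, $h_T$ is compatible and all players have slack $b$. Suppose that $h_T$ has a good continuation.

**The continuation.** In any equilibrium of this game, $z$ is on with chance $c_3$. Also $p_j$ is on with at least the chance of $q_j$, because $c_j<d_j$. So $w$ has a positive expected incentive. It follows that $x(t)\to1$ on the continuation. Let $t_1\ge T$ be the last time with $x\le0.55$, and put
$$H(t)=(c_3-d_3)t+\sum_{j=4,5}\big(X_{p_j}(t)-X_{q_j}(t)\big).$$
By (A.5) and Lemma 8(a), the following hold in round $t+1$ for $t\ge t_1$:

- $w$ is on if $H(t)>\eta t$, and off if $H(t)<-\eta t$.
- $p_4$ is on if $x(t)>c_4+\eta$, and off if $x(t)<c_4-\eta$. The same holds for $q_4$ with $d_4$.
- $p_5$ and $q_5$ are both on.

In particular, $p_4$ is on whenever $q_4$ is. Call a round *split* if $p_4$ is on and $q_4$ is off. Let $Y(t)$ count the split rounds in $(t_1,t]$, so that $H(t)\ge H(t_1)+Y(t)$. Since $w$ is on in round $t_1+1$, we have $H(t_1)\ge-\eta t_1$. Therefore, for $t\ge t_1$,
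$$w\text{ is off in round }t+1\ \Longrightarrow\ Y(t)\le2\eta t.\tag{A.8}$$

Let $L$ be the last round in which $p_4$ is off. Then $x(L-1)\le c_4+\eta$. Also $L>2t_1$, because $x(2t_1)\le0.775$.

We claim that $x(t)<d_4-\eta$ for $t_1\le t<L$. Otherwise, take a time where this fails, and let $t'<L$ be the first later time with $x\le c_4+\eta$. Then $w$ is off in round $t'$. For $t\le t'$ we have $|x(t)-x(t')|\le(t'-t)/t'$. So $x(t)<d_4-\eta$ for all $t\in[(1-\gamma/2)t',t')$. These times all come after the failure, so they also have $x(t)>c_4+\eta$, and the rounds following them are split. Thus
$$Y(t'-1)\ge\gamma t'/2-2>2\eta t',$$
which contradicts (A.8) and proves the claim.

So $q_4$ is off throughout $(t_1,L]$, and $p_4$ is on in exactly $Y(L)$ of these rounds. Let $t''$ be the last round in $(t_1,L)$ in which $w$ is off, or $t_1$ if there is none. By (A.8), $Y(t'')\le2\eta L+1$. For $t''\le t<L$, the number $t(1-x(t))$ is constant. A split round $t+1$ in this range requires $x(t)\ge c_4-\eta$, and hence
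$$t\ge(L-1)\frac{1-c_4-\eta}{1-c_4+\eta}\ge0.99(L-1).$$
Since $\eta<10^{-5}$ and $\eta L\ge1001$, it follows that $Y(L)\le0.02L$.

Thus $1-p_4$ is on in at least $L-t_1-0.02L\ge L/20$ of the first $L$ rounds, and is off afterwards. As $L\ge100b(L)$, this contradicts Lemma 8(b). So $h_T$ has no good continuation, although it occurs with positive chance. $\square$
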